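# Locking of Null Space Free Yee Discretizations for Three-Dimensional Chiral Media Below the Critical Chirality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null space free method of Chern, Hsieh, Huang, Lin, and Wang turns Yee's discretization of a periodic chiral medium into a Hermitian definite eigenvalue problem whenever the chirality $\gamma$ is below $\gamma_*=\sqrt{\varepsilon_i}$. We ask whether the discrete eigenvalues are reliable on the whole of this range, and show that they are not. We consider a Lipschitz inclusion in a connected achiral background, at a fixed Bloch vector outside the reciprocal lattice. As the mesh length $h$ tends to zero and $\gamma$ tends to $\gamma_*$, all positive eigenvalues have their correct limits if and only if $h^2/(\varepsilon_i-\gamma^2)\to0$. If this ratio has a finite positive limit, the eigenvalues converge to those of a different continuous problem, which we identify. The inclusion is absent from the leading term of its Weyl law, so all but finitely many eigenvalues are too large, asymptotically by an explicit factor. We extend the criterion to a family of schemes that couple the fields through a real, consistent, finite stencil. Such a scheme converges uniformly in $\gamma\in[0,\gamma_*)$ exactly when its stencil preserves discrete divergence-free fields. A centered eight-point average has this property and retains the FFT-based solver.

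## 1. Introduction

Strong chirality offers a route to negative refraction [10]. The refractive index of one circular polarization passes through zero at a critical chirality, so simulations near this value are of particular interest. In a periodic chiral medium, the fields satisfy

$$
\nabla\times E=\imath\omega(H-\imath\gamma\chi E),\qquad
\nabla\times H=-\imath\omega(\varepsilon E+\imath\gamma\chi H).
\tag{1.1}
$$

Here $\chi$ is the indicator function of the chiral inclusion $\Omega$, and $\varepsilon=\varepsilon_i\chi+\varepsilon_o(1-\chi)$ with $\varepsilon_i,\varepsilon_o>0$. We take the lattice $\mathbb Z^3$ and impose

$$
u(x+z)=e^{\imath2\pi k\cdot z}u(x),\qquad z\in\mathbb Z^3,
\tag{1.2}
$$

on both fields. The electromagnetic energy is positive definite when

$$
\delta\equiv\varepsilon_i-\gamma^2>0 .
$$

Chern et al. [5] discretize (1.1) by Yee's scheme [14] with diagonal coupling matrices. From a singular value decomposition (SVD) of the discrete curl, they obtain a null space free Hermitian definite problem for every $\delta>0$. They observe that the condition number of the embedded linear systems diverges as $\delta\to0$.

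The same matrices were later studied at and beyond $\gamma_*$, numerically in [7] and analytically in [8]. In particular, [8, Theorem 2.4] finds that positive eigenvalues generically increase as $\gamma$ approaches $\gamma_*$ from below. That analysis is carried out on a fixed mesh. A bi-Lebedev scheme is proposed in [9] as an alternative to the single Yee grid. To our knowledge, it has not been asked whether the limits $h\to0$ and $\gamma\uparrow\gamma_*$ are compatible.

The difficulty can be described as follows. Let $D$ be the electric displacement and let $B$ be $\imath$ times the magnetic induction. As $\delta\to0$, finite energy forces $D=\gamma_*B$ in $\Omega$. In the continuum this agrees with $\nabla\cdot D=\nabla\cdot B=0$. On the grid, however, $D$ has zero *backward* divergence and $B$ has zero *forward* divergence. The two conditions differ, to leading order, by

$$
h\,(\partial_1^2B_1+\partial_2^2B_2+\partial_3^2B_3).
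$$

The scheme therefore imposes a constraint that Maxwell's equations do not contain. This is a form of *locking* in the sense of [1, 2].

We assume throughout that

> **(A)** $k\notin\mathbb Z^3$ is fixed, $\Omega$ is a nonempty periodic open set with Lipschitz boundary, and the background $O=\mathbb R^3\setminus\overline\Omega$ is nonempty and connected.

This includes the network of spheres and cylinders used in [5]. Our results are the following.

- For the scheme of [5], as $h\to0$ and $\gamma\to\gamma_*$, all positive eigenvalues have their correct limits if and only if $h^2/\delta\to0$.
- If $h^2/\delta\to\tau^2\in(0,\infty)$, they converge to the eigenvalues of the problem whose energy contains the additional term
$$\tau^2\varepsilon_i\,\|\partial_1^2B_1+\partial_2^2B_2+\partial_3^2B_3\|_{H^{-1}(\Omega)}^2 .$$
- For every $\tau>0$, the ratio of the $j$th limiting eigenvalue to the correct one tends, as $j\to\infty$, to
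$$
\rho=\left(1+4\Big(\frac{\varepsilon_i}{\varepsilon_o}\Big)^{3/2}\frac f{1-f}\right)^{1/3},
\tag{1.3}
$$
where $f$ is the volume fraction of $\Omega$.
- Every coupling stencil in the family (2.3) has a defect order $m\in\{1,2,\dots,\infty\}$. If $m$ is finite, the sharp condition is $h^{2m}/\delta\to0$. If $m=\infty$, each eigenvalue converges uniformly in $\gamma\in[0,\gamma_*)$.

We use the standard framework of variational convergence [6]. Limits that depend on the ratio of the mesh length to a small parameter also occur in other problems; see [4].

Section 2 introduces the schemes and their defect order. Section 3 derives the limiting problems, and Section 4 counts their eigenvalues and proves the sharp mesh condition. Section 5 gives a locking-free scheme and a closed-form benchmark. Section 6 concludes.

All functions satisfy (1.2), except for coefficients and cutoffs, which are periodic. Norms and inner products are taken over $Y=[0,1)^3$, and $\|\cdot\|_\Omega$ is the $L^2$ norm over $\Omega\cap Y$. We write $\mathcal D(\Omega)$ for the smooth functions satisfying (1.2) with support in $\Omega$. The symbols $*$, $\dagger$, and $\rightharpoonup$ denote the adjoint, the pseudoinverse, and weak $L^2$ convergence. For a Hermitian form, $a(U)$ means $a(U,U)$.

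## 2. The discrete single-curl operator and the coupling defect

Let $h=1/N$ and $n=N^3$. We identify a function on $h\mathbb Z^3$ with the function that is constant on each cube $x+[0,h)^3$. Set $S_ju=u(\cdot+he_j)$, $C_j=(S_j-I)/h$, and

$$
C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},\qquad
G=\begin{bmatrix}C_1\\C_2\\C_3\end{bmatrix}.
$$

The samples of $e^{\imath q\cdot x}$, with $q\in2\pi(\mathbb Z^3+k)$ and $-\pi<hq_j\le\pi$, form an orthonormal basis. On such a mode, $G$ is multiplication by the vector $\lambda$ and $C$ is the cross product with $\lambda$, where

$$
\lambda_j=\frac{e^{\imath hq_j}-1}{h},\qquad |\lambda|\ge\frac2\pi|q|>0 .
\tag{2.1}
$$

Hence $C^*C=|\lambda|^2I-\lambda\lambda^*$ on this mode. As in the SVD of [5, §2], the nonzero singular values of $C$ are the numbers $|\lambda|$, and

$$
\operatorname{ran}C^*=\ker G^*,\qquad \operatorname{ran}C=\ker\,[\,C_1\ \ C_2\ \ C_3\,].
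\tag{2.2}
$$

Let $\chi_h$ be a diagonal $3n\times3n$ matrix with entries $0$ or $1$. For some fixed $c_0$, we require its entries at $x$ to be $1$ if $\operatorname{dist}(x,O)>c_0h$, and $0$ if $\operatorname{dist}(x,\Omega)>c_0h$. Then $\chi_h\to\chi$ boundedly almost everywhere.

A *coupling stencil* is a finite sum

$$
K=\sum_{z\in\mathbb Z^3}K_zS_1^{z_1}S_2^{z_2}S_3^{z_3},\qquad K_z\in\mathbb R^{3\times3},\qquad\sum_zK_z=I,
$$

with $K_z$ independent of $h$ and $\gamma$. Given $K$, define

$$
\Phi_h=\delta\chi_h+\varepsilon_o(I-\chi_h),\quad
\xi_d=\imath\gamma\chi_hK,\quad \zeta_d=\xi_d^*,\quad
\varepsilon_d=\Phi_h+\xi_d\zeta_d,
\tag{2.3}
$$

and consider

$$
CE=\imath\omega(\zeta_dE+H),\qquad C^*H=-\imath\omega(\varepsilon_dE+\xi_dH).
\tag{2.4}
$$

For $K=I$, this is the scheme for chiral media in [5, §4.3]. For every $K$ and $0\le\gamma<\gamma_*$, it satisfies the definiteness assumption of [5, §4.1].

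We now write the null space free problem of [5] in variational form. For $U=(D,B)$ in $X_h=\operatorname{ran}C^*\times\operatorname{ran}C$, put

$$
a_h(U)=\|B\|^2+\|\Phi_h^{-1/2}(D-\gamma\chi_hKB)\|^2,\qquad
b_h(U)=2\operatorname{Re}\langle C^\dagger B,D\rangle .
\tag{2.5}
$$

Since $\Phi_h$ and $K$ are uniformly bounded, $a_h(U)\ge c\|U\|^2$ with $c>0$ independent of $h$ and $\gamma$.

**Lemma 2.1.** *The nonzero eigenvalues of (2.4) are those of*

$$
a_h(U,U')=\omega\,b_h(U,U')\qquad\text{for all }U'\in X_h .
$$

*Proof.* Put $\widetilde H=\imath H$, $B=\widetilde H+\gamma K^*\chi_hE$, and $D=\Phi_hE+\gamma\chi_hKB$. This is an invertible change of variables, and (2.4) becomes $CE=\omega B$, $C^*\widetilde H=\omega D$. Moreover,

$$
a_h(U,U')=\langle E,D'\rangle+\langle\widetilde H,B'\rangle .
$$

For $\omega\ne0$, the two equations hold exactly when $U\in X_h$, $E-\omega C^\dagger B\perp\operatorname{ran}C^*$, and $\widetilde H-\omega(C^*)^\dagger D\perp\operatorname{ran}C$. This is the stated problem. ∎

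There are $2n$ positive eigenvalues, which we denote by $\omega_{1,h}(\gamma)\le\omega_{2,h}(\gamma)\le\cdots$.

Let $V$ be the space of divergence-free $L^2$ fields and let $X=V\times V$. Because $k\notin\mathbb Z^3$, the operator $\operatorname{curl}^{-1}$ is compact and self-adjoint on $V$. Define

$$
b(U)=2\operatorname{Re}\langle\operatorname{curl}^{-1}B,D\rangle .
$$

**Lemma 2.2.** *If $U_h\in X_h$ and $U_h\rightharpoonup U$ as $h\to0$, then*

$$
U\in X,\qquad KB_h\rightharpoonup B,\qquad C^\dagger B_h\to\operatorname{curl}^{-1}B\ \text{ in }L^2 .
$$

*In particular, $b_h(U_h)\to b(U)$.*

*Proof.* For fixed $q$, the sampled mode converges in $L^2$ and $\lambda\to\imath q$. Hence the Fourier coefficients converge, and (2.2) gives $U\in X$. The same holds for the coefficients of $C^\dagger B_h$, since $C^\dagger=C^*/|\lambda|^2$ on each mode. By (2.1), the modes with $|q|>Q$ contribute at most $\pi\|B_h\|/(2Q)$ to $\|C^\dagger B_h\|$. This proves strong convergence. Finally, $K^*\to I$ strongly on $L^2$. ∎

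By (2.2), $K$ maps $\operatorname{ran}C$ into $\operatorname{ran}C^*$ exactly when

$$
R_h\equiv C^*K^*G
$$

vanishes. If this stencil is identically zero, we set $m=\infty$. Otherwise, the *defect order* $m$ is given by the next lemma.

**Lemma 2.3.** *If the stencil $R_h$ is nonzero, there are an integer $m\ge1$ and a vector $l(q)$ of real homogeneous polynomials of degree $m+1$, with $q\times l(q)\not\equiv0$, such that*

$$
R_h\varphi=h^m\operatorname{curl}\big(l(\partial)\varphi\big)+O(h^{m+1}),\qquad R_h^*A=O(h^m)
\tag{2.6}
$$

*for smooth $\varphi$ and $A$. For $K=I$, we have $m=1$ and may take $l(q)=(q_1^2,q_2^2,q_3^2)$.*

*Proof.* Taylor expansion gives $R_h\sim\sum_{d\ge2}h^{d-2}R^{(d)}(\partial)$, with $R^{(d)}$ real and homogeneous of degree $d$. Consistency of $K$ gives $R^{(2)}(\partial)=\operatorname{curl}\nabla=0$. Let $R=R^{(m+2)}$ be the first nonzero term. The expansion of $R_h^*$ starts at the same order.

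Since $CG=0$, we have $G^*R_h=0$, and thus $q\cdot R(q)=0$. Taking the gradient in $q$ and using homogeneity yields

$$
0=(m+3)R+q\times\operatorname{curl}_qR .
$$

So $R=q\times l$ with $l=-\operatorname{curl}_qR/(m+3)$.

For $K=I$, the first component of $R_h\varphi$ is

$$
(C_3^*C_2-C_2^*C_3)\varphi=h(\partial_2\partial_3^2-\partial_3\partial_2^2)\varphi+O(h^2),
$$

and the others follow by cyclic permutation. ∎

For finite $m$, we write $LB=l(\partial)\cdot B$. In particular, $LB=\sum_j\partial_j^2B_j$ when $K=I$.

## 3. The limiting eigenvalue problems

### 3.1. The continuous forms

Let $a$ be a closed form with domain $X_a\subset X$ and $a(U)\ge c\|U\|^2$. Then $b$ is compact relative to $a$, and the positive eigenvalues of $a=\omega b$ are given by

$$
\frac1{\omega_j(a)}=\sup_{\substack{\mathcal V\subset X_a\\ \dim\mathcal V=j}}\ \min_{0\ne U\in\mathcal V}\frac{b(U)}{a(U)} .
\tag{3.1}
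$$

We need four such forms.

1. For $\gamma<\gamma_*$, put $\Phi=\delta\chi+\varepsilon_o(1-\chi)$ and
$$a_\gamma(U)=\|B\|^2+\|\Phi^{-1/2}(D-\gamma\chi B)\|^2\quad\text{on }X.$$
By the argument of Lemma 2.1, its eigenvalues $\omega_j(\gamma)$ are the positive eigenvalues of (1.1).

2. The *critical form*, with eigenvalues $\omega_j^*$, is
$$a_*(U)=\|B\|^2+\varepsilon_o^{-1}\|D\|_O^2\quad\text{on }X_*=\{U\in X:D=\gamma_*B\text{ in }\Omega\}.$$

3. For $m<\infty$ and $0<\tau<\infty$, the *locked form*, with eigenvalues $\omega_j^\tau$, is
$$
a^\tau(U)=a_*(U)+\tau^2\varepsilon_i\|LB\|_{-1,\Omega}^2,\qquad
\|g\|_{-1,\Omega}=\sup_{0\ne\varphi\in\mathcal D(\Omega)}\frac{|\langle g,\varphi\rangle|}{\|\nabla\varphi\|}.
\tag{3.2}
$$
Its domain $X^\tau$ consists of the $U\in X_*$ for which (3.2) is finite. We also set $a^0=a_*$ and $X^0=X_*$.

4. The *exterior form*, with eigenvalues $\omega_j^O$, is the restriction of $a_*$ to $X_O=\{U\in X:U=0\text{ in }\Omega\}$.

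All four domains contain the fields $B=\operatorname{curl}w$, $D=\operatorname{curl}B$ with $w\in\mathcal D(O)^3$. On these fields $b(U)=2\|B\|^2$, so each problem has infinitely many positive eigenvalues. By (3.1),

$$
\omega_j^*\le\omega_j^\tau\le\omega_j^O .
\tag{3.3}
$$

### 3.2. Approximation lemmas

**Lemma 3.1.** *Consider a sequence of discrete problems with $h\to0$, and let $a$ be one of the forms above.*

*(a) Suppose that, along every subsequence, $U_h\rightharpoonup U$ and $\sup a_h(U_h)<\infty$ imply $U\in X_a$ and $a(U)\le\liminf a_h(U_h)$. Then $\liminf\omega_{j,h}\ge\omega_j(a)$.*

*(b) Suppose that an $a$-dense subspace $\mathcal Z\subset X_a$ has the following property. For every finite-dimensional $\mathcal V\subset\mathcal Z$ and every $\eta>0$, there are linear maps $T_h:\mathcal V\to X_h$ such that*

$$
T_hU\rightharpoonup U,\qquad \lim a_h(T_hU)\le(1+\eta)a(U)\qquad(U\in\mathcal V).
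$$

*Then $\limsup\omega_{j,h}\le\omega_j(a)$.*

*Proof.* (a) Suppose $1/\omega_{j,h}\to\sigma>0$ along a subsequence. Take $a_h$-orthonormal eigenvectors for the first $j$ positive eigenvalues and pass to weak limits $U^1,\dots,U^j$. For $U=\sum c_iU^i$, the hypothesis and Lemma 2.2 give

$$
a(U)\le|c|^2,\qquad b(U)\ge\sigma|c|^2 .
$$

The $U^i$ are therefore independent, and (3.1) gives $1/\omega_j(a)\ge\sigma$.

(b) For small $\eta$, choose a $j$-dimensional $\mathcal V\subset\mathcal Z$ on which $b\ge(1/\omega_j(a)-\eta)a$. By polarization, the matrices of $a_h(T_h\cdot)$ and $b_h(T_h\cdot)$ on $\mathcal V$ converge. The second limit is $b$, which is positive definite on $\mathcal V$, so $T_h$ is eventually injective. Use $T_h\mathcal V$ in the discrete version of (3.1), and let $\eta\to0$. ∎

**Lemma 3.2.** *Under (A), the following hold.*

*(a) Smooth fields in $V$ with support in $O$ are dense in $\{F\in V:F=0\text{ in }\Omega\}$.*

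*(b) Restrictions to $\Omega$ of smooth fields in $V$ are dense in the orthogonal complement of $\nabla\mathcal D(\Omega)$ in $L^2(\Omega\cap Y)^3$.*

*(c) If $LB=\sum_j\partial_j^2B_j$, smooth fields in $V$ are dense in $\{B\in V:\|LB\|_{-1,\Omega}<\infty\}$ for the norm $\|B\|+\|LB\|_{-1,\Omega}$.*

*Proof.* See the appendix. ∎

For a smooth $Z\in V$, let $(\Pi_hZ)_j(x)$ be the mean of $Z_j$ over the grid-aligned square of side $h$ that is centered at $x+he_j/2$ and normal to $e_j$. Put $(\Pi_h'Z)_j=S_j^{-1}(\Pi_hZ)_j$. The divergence theorem and (2.2) give

$$
\Pi_hZ\in\operatorname{ran}C^*,\qquad\Pi_h'Z\in\operatorname{ran}C .
$$

Both fields converge uniformly to $Z$ on $Y$. If $\operatorname{supp}Z\subset O$, then $\chi_h\Pi_hZ=\chi_hK\Pi_h'Z=0$ for small $h$. Taylor expansion also gives

$$
\Pi_hZ-\Pi_h'Z=h\,\mathsf dZ+O(h^2),\qquad \mathsf dZ\equiv(\partial_1Z_1,\partial_2Z_2,\partial_3Z_3).
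\tag{3.4}
$$

### 3.3. Convergence of the eigenvalues

We first treat the two limits separately.

**Theorem 3.3.** *Assume (A), and fix $K$ and $j$. The function $\omega_j(\gamma)$ is continuous on $[0,\gamma_*)$ and tends to $\omega_j^*$ as $\gamma\uparrow\gamma_*$. If $h\to0$ and $\gamma_h\to\gamma<\gamma_*$, then $\omega_{j,h}(\gamma_h)\to\omega_j(\gamma)$.*

*Proof.* Continuity follows from the norm continuity of $a_\gamma$.

The proof of Lemma 3.1 also applies to the family $a_\gamma$ as $\gamma\uparrow\gamma_*$. Bounded energy forces $D-\gamma B\to0$ in $\Omega$, and weak lower semicontinuity then gives hypothesis (a) for $a_*$. Hypothesis (b) holds with the maps $(D,B)\mapsto(\gamma D/\gamma_*,B)$.

If $\gamma_h\to\gamma<\gamma_*$, then $\Phi_h^{-1/2}\to\Phi^{-1/2}$ boundedly almost everywhere. Lemma 2.2 and weak lower semicontinuity give hypothesis (a) for $a_\gamma$. Hypothesis (b) holds on smooth fields with $T_hU=(\Pi_hD,\Pi_h'B)$. ∎

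The joint limit behaves differently. For a sequence $h\to0$ with $\gamma_h<\gamma_*$ and $\gamma_h\to\gamma_*$, define

$$
\delta_h=\varepsilon_i-\gamma_h^2,\qquad \tau_h=h^m/\sqrt{\delta_h},
$$

with $\tau_h=0$ if $m=\infty$.

**Theorem 3.4 (The joint limit).** *Assume (A). For every such sequence and every $j$, the following hold.*

*(i) If $\tau_h\to0$, then $\omega_{j,h}(\gamma_h)\to\omega_j^*$.*

*(ii) If $\liminf\tau_h\ge\tau$ for some $\tau\in(0,\infty)$, then*

$$
\omega_j^\tau\le\liminf\omega_{j,h}(\gamma_h)\le\limsup\omega_{j,h}(\gamma_h)\le\omega_j^O .
$$

*(iii) If $K=I$ and $\tau_h\to\tau\in(0,\infty)$, then $\omega_{j,h}(\gamma_h)\to\omega_j^\tau$.*

*Proof.* For $U_h\in X_h$, put $W_h=\delta_h^{-1/2}\chi_h(D_h-\gamma_hKB_h)$. Then

$$
a_h(U_h)=\|B_h\|^2+\varepsilon_o^{-1}\|(I-\chi_h)D_h\|^2+\|W_h\|^2 .
\tag{3.5}
$$

*Lower bounds.* Let $0\le\tau\le\liminf\tau_h$ be finite. We verify Lemma 3.1(a) for $a^\tau$. Suppose that $U_h\rightharpoonup U$ with bounded energy. Pass to a subsequence that realizes the lower limit of the energy and on which $W_h\rightharpoonup W$. Since $\sqrt{\delta_h}\,W_h\to0$, Lemma 2.2 shows that $U\in X_*$. Thus

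$$
\liminf a_h(U_h)\ge a_*(U)+\|W\|^2 .
\tag{3.6}
$$

This suffices when $\tau=0$.

For $\tau>0$, let $\varphi_h$ be the sample of $\varphi\in\mathcal D(\Omega)$. For small $h$, we have $\chi_hG\varphi_h=G\varphi_h$. Also $G^*D_h=0$ and $B_h=CC^\dagger B_h$. Hence

$$
\langle W_h,G\varphi_h\rangle=-\gamma_h\tau_h\big\langle C^\dagger B_h,\ h^{-m}R_h\varphi_h\big\rangle .
$$

By Lemmas 2.2 and 2.3, the inner product on the right converges to

$$
\langle\operatorname{curl}^{-1}B,\operatorname{curl}(l(\partial)\varphi)\rangle=\pm\langle LB,\varphi\rangle .
$$

It follows that $|\langle W,\nabla\varphi\rangle|\ge\gamma_*\tau|\langle LB,\varphi\rangle|$, and so $\|W\|\ge\gamma_*\tau\|LB\|_{-1,\Omega}$. Together with (3.6), this proves the lower bounds in all three parts.

For the upper bounds we use Lemma 3.1(b). Every $U\in X_*$ can be written as $(\gamma_*B+F,B)$, where $F\in V$ vanishes in $\Omega$. Let $\mathcal Z$ consist of those $U$ for which $B$ and $F$ are smooth and $\operatorname{supp}F\subset O$. By Lemma 3.2(a) and (c), $\mathcal Z$ is dense in $X_*$, and it is dense in $X^\tau$ when $K=I$.

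*Upper bound in (i).* Let $A_h$ be the sample of $\operatorname{curl}^{-1}B$, and let $P_h$ be the orthogonal projector onto $\ker G^*$. For $U\in\mathcal Z$, define $T_hU=(D_h,B_h)$ by

$$
B_h=CA_h,\qquad D_h=\gamma_hP_hKB_h+\Pi_hF .
$$

By (2.1) and (2.6),

$$
(I-P_h)KB_h=G(G^*G)^{-1}R_h^*A_h=O(h^m)\quad\text{in }L^2 .
$$

This term is zero if $m=\infty$. Therefore $T_hU\to U$ and $\|W_h\|=O(\tau_h)$. By (3.5), $a_h(T_hU)\to a_*(U)$.

*Upper bound in (ii).* For smooth $U\in X$ supported in $O$, take $T_hU=(\Pi_hD,\Pi_h'B)$. Then $W_h=0$ for small $h$, and $a_h(T_hU)\to a_*(U)$. These fields are dense in $X_O$ by Lemma 3.2(a).

*Upper bound in (iii).* For $U\in\mathcal Z$ and smooth $Z\in V$, set

$$
B_h=\Pi_h'B,\qquad D_h=\gamma_h\Pi_hB+\Pi_hF+\sqrt{\delta_h}\,\Pi_hZ .
$$

Then $U_h\to U$. By (3.4), $W_h\to\chi(\gamma_*\tau\,\mathsf dB+Z)$, so

$$
a_h(U_h)\to a_*(U)+\|\gamma_*\tau\,\mathsf dB+Z\|_\Omega^2 .
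$$

Since $\nabla\cdot\mathsf dB=LB$, Lemma 3.2(b) gives

$$
\inf_Z\|\gamma_*\tau\,\mathsf dB+Z\|_\Omega=\gamma_*\tau\|LB\|_{-1,\Omega}.
$$

The minimizer in the closure of the admissible fields depends linearly on $B$. Approximating it on a basis of $\mathcal V$ gives the linear maps required by Lemma 3.1(b). ∎

## 4. Eigenvalue counts and the sharp mesh condition

It remains to show that the additional term in (3.2) changes the spectrum, whatever the shape of $\Omega$.

We use the following theorem of Birman and Solomyak [3]; see [11] for its formulation on vector bundles. Let $T$ and $A$ be self-adjoint classical matrix pseudodifferential operators of orders $-1$ and $0$, acting on functions that satisfy (1.2). Assume $A\ge cI$ with $c>0$. Let $\sigma_j(T,A)$ be the max–min values of $\langle TU,U\rangle/\langle AU,U\rangle$. For $(x,q)\in Y\times\mathbb S^2$, let $s(x,q)$ be the sum of the cubes of the positive eigenvalues of the pencil of principal symbols. Then

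$$
\lim_{j\to\infty}j\,\sigma_j(T,A)^3=\frac1{24\pi^3}\int_Y\int_{\mathbb S^2}s(x,q)\,dq\,dx .
\tag{4.1}
$$

This is the cited theorem applied to $A^{-1/2}TA^{-1/2}$. The operator $T$ need not be elliptic.

**Theorem 4.1 (Weyl laws).** *Assume (A), and let $f=|\Omega\cap Y|$. Then*

$$
\lim_{j\to\infty}\frac j{(\omega_j^*)^3}=\frac{\varepsilon_o^{3/2}(1-f)+4\varepsilon_i^{3/2}f}{3\pi^2}.
$$

*If $m<\infty$ and $0<\tau<\infty$, then*

$$
\lim_{j\to\infty}\frac j{(\omega_j^\tau)^3}=\lim_{j\to\infty}\frac j{(\omega_j^O)^3}=\frac{\varepsilon_o^{3/2}(1-f)}{3\pi^2}.
$$

*Proof.* Let $M(u,v)=(\operatorname{curl}v,\operatorname{curl}u)$. Then $M^\dagger$ is a Fourier multiplier of order $-1$, and $b(U)=\langle M^\dagger U,U\rangle$. For $|q|=1$, its symbol defines the form $2\operatorname{Re}\big((\imath q\times B)\cdot\overline D\big)$. On $X_*$ we have $a_*(U)=\langle A_0U,U\rangle$, where

$$
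A_0=\operatorname{diag}(\varepsilon_o^{-1}I,\,I)\ \text{ in }O,\qquad
A_0=\tfrac12\operatorname{diag}(\varepsilon_i^{-1}I,\,I)\ \text{ in }\Omega .
$$

We first compute $s$ for the pencil formed by this symbol and $A_0$, restricted to three subspaces of $\mathbb C^6$.

- In $O$, impose $q\cdot D=q\cdot B=0$. The positive eigenvalue is $\sqrt{\varepsilon_o}$, twice, so $s=2\varepsilon_o^{3/2}$.
- In $\Omega$, impose $D=\gamma_*B$ and $q\cdot B=0$. The eigenvalues are $\pm2\gamma_*$, so $s=8\varepsilon_i^{3/2}$.
- In $\Omega$, impose in addition $l(q)\cdot B=0$. For almost every $q$, the vector $B$ is then a multiple of the *real* vector $q\times l(q)$. Hence $(q\times B)\cdot\overline B=0$, and $s=0$.

Let $\psi$ be a smooth cutoff with $0\le\psi\le1$ that vanishes near $\partial\Omega$. Put $\psi_i=\chi\psi$ and $\psi_o=(1-\chi)\psi$. At the end of each argument below, we let the measure of $\{\psi\ne1\}\cap Y$ tend to zero.

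*Upper bounds on the counts.* Fix $\tau\ge0$ and choose $c>0$ with $A_0\ge cI$. The matrix $A_1=\psi A_0+(1-\psi)cI$ is smooth and satisfies $cI\le A_1\le A_0$. Define operators of order zero by

$$
\begin{aligned}
N_1U&=|\nabla|^{-1}(\nabla\cdot D,\ \nabla\cdot B),\\
N_2U&=\psi_i(D-\gamma_*B),\\
N_3U&=|\nabla|^{-m-1}(\psi_iLB).
\end{aligned}
$$

If $\tau=0$, set $N_3=0$ instead. The operators $N_1$ and $N_2$ vanish on $X^\tau$. For $\tau>0$, the map $U\mapsto\psi_iLB$ is bounded from $X^\tau$ to $H^{-1}$. Thus $N_3$ is bounded into $H^m$, and so it is compact from $X^\tau$ to $L^2$.

For $t>0$, put $A^{(t)}=A_1+t\sum_rN_r^*N_r$. Given $\eta>0$, compactness provides a subspace of $X^\tau$ of finite codimension $d$ on which

$$
\langle A^{(t)}U,U\rangle\le(1+\eta)a^\tau(U).
$$

Therefore $1/\omega_{j+d}(a^\tau)\le(1+\eta)\sigma_j(M^\dagger,A^{(t)})$. Applying (4.1) and letting $\eta\to0$ gives

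$$
\limsup_{j\to\infty}\frac j{\omega_j(a^\tau)^3}\le\frac1{24\pi^3}\int_Y\int_{\mathbb S^2}s_t\,dq\,dx,
$$

where $s_t$ belongs to the pair $(M^\dagger,A^{(t)})$ and $0\le s_t\le2c^{-3}$.

As $t\to\infty$, the inverse of the symbol of $A^{(t)}$ converges to the inverse of the compression of $A_1$ to the common kernel of the symbols of the $N_r$, extended by zero. Hence $s_t$ converges to its value on that kernel. Where $\psi=1$, this kernel is the first subspace above in $O$. In $\Omega$, it is the second subspace if $\tau=0$ and the third if $\tau>0$. Dominated convergence gives the asserted upper bounds for $a_*$ and $a^\tau$.

*Lower bounds on the counts.* Let $P_*$ be the orthogonal projector of $\mathbb C^6$ onto $\{(v,\gamma_*v):v\in\mathbb C^3\}$. Define

$$
J=M\Psi M^\dagger,\qquad
\Psi=\psi_oI\ \text{ for }X_O,\qquad
\Psi=\psi_oI+\psi_iP_*\ \text{ for }X_* .
$$

The operator $J$ has order zero and maps $L^2$ into $X_O$ or $X_*$, respectively. Its values are supported in $\operatorname{supp}\psi$. Since $A_0$ is smooth near that set, $J^*A_0J$ is a classical pseudodifferential operator.

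Suppose that $\sigma,\eta>0$ and that

$$
b(JF)\ge\sigma\big(a_*(JF)+\eta\|F\|^2\big)
$$

on a $j$-dimensional space. Then $J$ is injective on that space. Consequently, $1/\omega_j^O$ or $1/\omega_j^*$, respectively, is at least

$$
\sigma_j\big(J^*M^\dagger J,\ J^*A_0J+\eta I\big).
$$

Apply (4.1) and let $\eta\to0$. The positive eigenvalues of the symbol pencil tend to those of the original pencil restricted to the range of the symbol of $J$. Where $\psi=1$, this range is the first subspace above in $O$. In the case of $X_*$, it is the second subspace in $\Omega$. Fatou's lemma gives the asserted lower bounds for $\omega_j^O$ and $\omega_j^*$. The remaining bounds follow from (3.3). ∎

**Theorem 4.2 (The sharp mesh condition).** *Assume (A), and consider a scheme (2.3)–(2.4) with defect order $m$.*

*(i) Along a sequence $h\to0$ with $\gamma_h<\gamma_*$ and $\gamma_h\to\gamma_*$,*

$$
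\omega_{j,h}(\gamma_h)-\omega_j(\gamma_h)\to0\ \text{ for every }j
\quad\Longleftrightarrow\quad \tau_h\to0 .
$$

*(ii) If $\liminf\tau_h>0$, then, with $\rho$ given by (1.3),*

$$
\lim_{j\to\infty}\liminf_{h\to0}\frac{\omega_{j,h}(\gamma_h)}{\omega_j(\gamma_h)}
=\lim_{j\to\infty}\limsup_{h\to0}\frac{\omega_{j,h}(\gamma_h)}{\omega_j(\gamma_h)}=\rho>1 .
$$

*(iii) The scheme is free of locking, in the sense that*

$$
\lim_{h\to0}\ \sup_{0\le\gamma<\gamma_*}|\omega_{j,h}(\gamma)-\omega_j(\gamma)|=0\quad\text{for every }j,
$$

*if and only if the stencil $G^*KC$ vanishes.*

*Proof.* By Theorem 3.3, $\omega_j(\gamma_h)\to\omega_j^*$. Part (ii) now follows from Theorems 3.4(ii) and 4.1. Sufficiency in (i) is Theorem 3.4(i). Necessity follows by applying (ii) to a subsequence.

For (iii), suppose first that $m=\infty$. Every sequence $\gamma_h$ has a subsequence converging in $[0,\gamma_*]$. The error tends to zero along it by Theorem 3.3 or by (i), which proves uniform convergence. If $m<\infty$, choose $\delta_h=h^{2m}$ and apply (i). ∎

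For $(\varepsilon_i,\varepsilon_o)=(13,1)$ and $f=0.2$, we obtain $\rho\approx3.63$. The locked problem then lacks about $98\%$ of the eigenvalues below a large frequency, however small $\tau>0$ may be.

Theorem 4.1 gives $\omega_j^\tau>\omega_j^*$ for all but finitely many $j$. For the lowest band, (3.1) shows that $\omega_1^\tau=\omega_1^*$ exactly when some first eigenfield of the critical problem satisfies $LB=0$ in $\Omega$.

## 5. Computational and application considerations

### 5.1. A locking-free coupling

Let $g$ be any real scalar stencil whose coefficients sum to one, and put

$$
K=g\,\operatorname{diag}(S_1,S_2,S_3).
$$

Since $C_j^*S_j=-C_j$, we have $G^*KC=-g\,[\,C_1\ C_2\ C_3\,]\,C=0$. By Theorem 4.2(iii), every such coupling is free of locking.

The centered member of this family is

$$
K_c=\frac18(I+S_1^{-1})(I+S_2^{-1})(I+S_3^{-1})\operatorname{diag}(S_1,S_2,S_3).
\tag{5.1}
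$$

It assigns to each edge the mean of $B$ over the eight nearest faces normal to that edge. Averaging between Yee points is a familiar device; see, for example, [13]. The property needed here is that (5.1) preserves the divergence constraint.

Algorithm 1 of [5] applies directly to (2.3) with $K=K_c$. The SVD is unchanged, $\Phi_h$ is diagonal, and $K_c$ is diagonal in the Fourier basis. To apply the matrix of (2.5), one transforms $D$ and $K_cB$ instead of $D$ and $B$, so no additional FFT is required. This corrects the discretization. We make no claim that it reduces the number of conjugate gradient iterations.

### 5.2. A closed-form benchmark

In a homogeneous chiral medium, locking can be computed directly, without Sections 3 and 4. Take $\chi_h=I$ and $K=I$. Eliminating $H$ from (2.4) gives

$$
\big[C^*C-\omega\gamma(C+C^*)-\omega^2\delta I\big]E=0 .
$$

On one Fourier mode, write $\lambda=-u+\imath v$ with $u$ and $v$ real. Put $p=|\lambda|^2-\omega^2\delta$ and $w=2\omega\gamma v$. The matrix in brackets is $pI-\imath[w]_\times-\lambda\lambda^*$, where $[w]_\times$ denotes the cross product with $w$. We have

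$$
\det(pI-\imath[w]_\times)=p(p^2-|w|^2),\qquad
\operatorname{adj}(pI-\imath[w]_\times)=p^2I+\imath p[w]_\times-ww^\top .
$$

Since $\lambda^*[w]_\times\lambda=0$, the full determinant equals $-\omega^2\delta(p^2-|w|^2)-|w\times u|^2$. The nonzero eigenvalues therefore satisfy

$$
(|\lambda|^2-\delta\omega^2)^2-4\gamma^2|v|^2\omega^2+\frac{4\gamma^2}{\delta}|v\times u|^2=0 .
\tag{5.2}
$$

Let $q^{(2)}=(q_1^2,q_2^2,q_3^2)$. Then $v\to q$ and $u=\tfrac h2q^{(2)}+O(h^3)$. If $h\to0$, $\delta\to0$, and $h^2/\delta\to\tau^2<\infty$, the bounded positive root of (5.2) tends to

$$
\frac{|q|}{2\gamma_*}\left(1+\tau^2\varepsilon_i\frac{|q\times q^{(2)}|^2}{|q|^4}\right)^{1/2}.
\tag{5.3}
$$

The correct limit is $|q|/(2\gamma_*)$. We note three consequences.

- **Low frequencies are affected.** For $q=\frac\pi2(1,-1,0)$, $\varepsilon_i=13$, and $\tau=1$, the error factor in (5.3) is about $5.75$.
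- **Standard tests can miss the error.** The vector $v\times u$ vanishes whenever the nonzero components of $q$ are equal. This includes the directions $(1,0,0)$, $(1,1,0)$, and $(1,1,1)$.
- **The rise near $\gamma_*$ is caused by the grid.** For fixed $h$ with $v\times u\ne0$, the smaller positive root of (5.2) grows like $\delta^{-1/2}$. The exact branch $|q|/(\sqrt{\varepsilon_i}+\gamma)$ decreases with $\gamma$. Thus, in this example, the increase described in [8, Theorem 2.4] has no continuous counterpart.

For $K=K_c$, referring each component to its Yee point turns the coupling into the scalar $\kappa=\prod_j\cos(hq_j/2)$. The corresponding branch is

$$
\omega=\frac{|\lambda|}{\sqrt{\delta+\gamma^2\kappa^2}+\gamma\kappa}
=\frac{|q|}{\sqrt{\varepsilon_i}+\gamma}+O(h^2)
$$

for fixed $q$, uniformly in $0\le\gamma<\gamma_*$.

### 5.3. A short summary

Table 1 collects the results under (A). The finest-grid computations of [5], such as $N=128$ with $\varepsilon_i=13$ and $\gamma\le3$, have very small $h^2/\delta$. Our results do not call them into question.

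| Coupling | Defect order | All limits correct as $\gamma\uparrow\gamma_*$ | If $\tau_h\to\tau\in(0,\infty)$ |
|---|---|---|---|
| $K=I$, as in [5] | $1$ | iff $h^2/\delta\to0$ | $\omega_{j,h}\to\omega_j^\tau$ |
| Any $K$ with $G^*KC\ne0$ | finite $m$ | iff $h^{2m}/\delta\to0$ | limit points lie in $[\omega_j^\tau,\omega_j^O]$ |
| $K_c$, or any $K$ with $G^*KC=0$ | $\infty$ | always | does not occur |

*Table 1. Behavior of the schemes (2.3)–(2.4) as $h\to0$.*

## 6. Conclusions

Positive definiteness gives the null space free problem a real spectrum for every $\gamma<\gamma_*$, but it does not give uniform accuracy. Under (A), the diagonal coupling requires $h^2/(\varepsilon_i-\gamma^2)\to0$. At the borderline scaling, it converges to a different problem, whose Weyl law omits the chiral material. Within the family (2.3), locking is absent exactly when the coupling preserves discrete divergence-free fields, as the centered average (5.1) does.

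We have identified the locked limit of each individual eigenvalue only for $K=I$ and finite $\tau$. In the other locked regimes, we have proved two-sided bounds that agree asymptotically as $j\to\infty$. Convergence rates for discontinuous media are not addressed.

## Appendix

*Proof of Lemma 3.2.*

(a) Let $F\in V$ vanish in $\Omega$ and be orthogonal to all smooth fields in $V$ supported in $O$. We show that $F=0$, following the usual argument for solenoidal fields [12, Chapter I].

If $w\in C_c^\infty(O)^3$ is divergence-free, then $\sum_ze^{-\imath2\pi k\cdot z}w(\cdot+z)$ is an admissible test field. Hence $\int_{\mathbb R^3}F\cdot\overline w=0$. By de Rham's theorem, $F=\nabla p$ in $O$. Since $O$ is Lipschitz, $p$ is locally $H^1$ up to the boundary.

Put $\beta_j=e^{\imath2\pi k_j}$. Because $O$ is connected, $p(\cdot+e_j)-\beta_jp$ equals a constant $c_j$. Commuting two translations gives

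$$
(1-\beta_r)c_j=(1-\beta_j)c_r .
$$

Some $\beta_r$ differs from $1$, and subtracting $c_r/(1-\beta_r)$ from $p$ makes $p$ satisfy (1.2). Extend it to an $H^1$ function on the whole cell that satisfies (1.2). Then $\|F\|^2=\langle F,\nabla p\rangle=0$.

(b) Restrictions of smooth fields in $V$ are orthogonal to $\nabla\mathcal D(\Omega)$. Conversely, suppose that $W\in L^2(\Omega\cap Y)^3$ is orthogonal to all these restrictions. Extend $W$ by zero and by (1.2). Fourier expansion gives $W=\nabla p$ with $p\in H^1$ satisfying (1.2).

The function $p$ is constant on the connected set $O$, and the constant is zero because $k\notin\mathbb Z^3$. Since $\Omega$ is Lipschitz, $p$ lies in the $H^1$ closure of $\mathcal D(\Omega)$. This proves (b).

(c) Let $B\in V$ with $\|LB\|_{-1,\Omega}<\infty$. For a smooth periodic function $\psi$,

$$
L(\psi B)=\psi LB+\sum_j\big(2\,\partial_j\psi\,\partial_jB_j+\partial_j^2\psi\,B_j\big),
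$$

so $\|L(\psi B)\|_{-1,\Omega}<\infty$ as well.

Choose a finite smooth periodic partition of unity $\{\psi_r\}$, closed periodic neighborhoods $\mathcal N_r$ of the supports, and mollifiers $\vartheta_{r,t}$, $t\downarrow0$, with the following property. If a distribution is supported in $\mathcal N_r\setminus\Omega$, its convolution with $\vartheta_{r,t}$ vanishes in $\Omega$ for small $t$. In a Lipschitz boundary chart, this is achieved by supporting $\vartheta_{r,t}$ in a cone that points into $O$. In the other charts any mollifier will do.

By the Hahn–Banach theorem and a cutoff, there is $g_r\in H^{-1}$, supported in $\mathcal N_r$, that agrees with $L(\psi_rB)$ in $\Omega$. Define

$$
B^t=\sum_r\vartheta_{r,t}*(\psi_rB).
$$

These fields are smooth and converge to $B$ in $L^2$. In $\Omega$, we have $LB^t=\sum_r\vartheta_{r,t}*g_r$ for small $t$. Therefore $\|L(B^t-B)\|_{-1,\Omega}\to0$.

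It remains to restore the divergence constraint. Since $\nabla\cdot B=0$,

$$
\nabla\cdot B^t=\sum_r\vartheta_{r,t}*(\nabla\psi_r\cdot B)\ \longrightarrow\ \sum_r\nabla\psi_r\cdot B=0\quad\text{in }L^2 .
$$

Thus $p^t=\Delta^{-1}\nabla\cdot B^t$ tends to zero in $H^2$, and $L\nabla p^t\to0$ in $H^{-1}$. The smooth divergence-free fields $B^t-\nabla p^t$ converge to $B$ in the required norm. ∎

## References

[1] D. N. Arnold, *Discretization by finite elements of a model parameter dependent problem*, Numer. Math., 37 (1981), pp. 405–421.

[2] I. Babuška and M. Suri, *On locking and robustness in the finite element method*, SIAM J. Numer. Anal., 29 (1992), pp. 1261–1293.

[3] M. Sh. Birman and M. Z. Solomyak, *Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols*, I and II, Vestnik Leningrad. Univ., 1977 and 1979.

[4] A. Braides and N. K. Yip, *A quantitative description of mesh dependence for the discretization of singularly perturbed nonconvex problems*, SIAM J. Numer. Anal., 50 (2012), pp. 1883–1898.

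[5] R.-L. Chern, H.-E. Hsieh, T.-M. Huang, W.-W. Lin, and W. Wang, *Singular value decompositions for single-curl operators in three-dimensional Maxwell's equations for complex media*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 203–224.

[6] G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, Boston, 1993.

[7] T.-M. Huang, T. Li, R.-L. Chern, and W.-W. Lin, *Electromagnetic field behavior of 3D Maxwell's equations for chiral media*, J. Comput. Phys., 379 (2019), pp. 118–131.

[8] X. Liang, Z.-C. Guo, T.-M. Huang, T. Li, and W.-W. Lin, *Bifurcation analysis of the eigenstructure of the discrete single-curl operator in three-dimensional Maxwell's equations with Pasteur media*, IMA J. Numer. Anal., 42 (2022); arXiv:2012.00479.

[9] X.-L. Lyu, T. Li, T.-M. Huang, W.-W. Lin, and H. Tian, *The bi-Lebedev scheme for the Maxwell eigenvalue problem with 3D bi-anisotropic complex media*, Comput. Phys. Commun., 261 (2021), 107769.

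[10] J. B. Pendry, *A chiral route to negative refraction*, Science, 306 (2004), pp. 1353–1355.

[11] R. Ponge, *Connes' integration and Weyl's laws*, J. Noncommut. Geom., 17 (2023), pp. 719–767.

[12] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*, North-Holland, Amsterdam, 1977.

[13] G. R. Werner and J. R. Cary, *A stable FDTD algorithm for non-diagonal, anisotropic dielectrics*, J. Comput. Phys., 226 (2007), pp. 1085–1101.

[14] K. S. Yee, *Numerical solution of initial boundary value problems involving Maxwell's equations in isotropic media*, IEEE Trans. Antennas Propag., 14 (1966), pp. 302–307.
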